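# SHARP A PRIORI ESTIMATES FOR DISCRETE APPROXIMATIONS IN OPTIMAL CONTROL WITH A FIXED FINAL STATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slowly the Euler scheme can converge for an optimal control problem with convex control constraints and a fixed final state. Suppose that the exact discrete solutions on the uniform grids with $N$ steps are bounded, satisfy a uniform coercivity condition, and have equi-Lipschitz controls. Then the $L^\infty$ distances from these controls to the set of local minimizers form a cube-summable sequence. Conversely, every nonincreasing cube-summable sequence is, for large $N$, a lower bound for the error in a minimum-energy problem for a double integrator with a suitable convex control set. With simple bounds on the controls and constant coefficients, the order can be arbitrarily close to $1/3$ when the dimension is large. Without the Lipschitz assumption a local minimizer need not exist. In all examples the linearized system can reach every state, so they disprove the fixed-endpoint extension stated by Dontchev for his first-order estimate.

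**Key words.** optimal control, Euler approximation, terminal constraint, error estimate, lower bound

## 1. Introduction

This paper describes the possible rates of convergence of the Euler approximation to a coercive optimal control problem with convex control constraints and a fixed final state. We show that, for bounded discrete solutions with equi-Lipschitz controls, a nonincreasing positive sequence $e_N$ can be a lower bound for the $L^\infty$ error of the control if and only if $\sum e_N^3<\infty$.

For a free final state, error estimates near a given coercive solution were proved by Dontchev and Hager [5]. Dontchev [4] placed the assumptions on the computed solutions instead. If these are bounded and uniformly coercive, then the continuous problem has local minimizers within a distance proportional to the step size $h$ plus the residual. In [4, §4] it is stated, without proof, that the same holds for a fixed final state $b$, provided that the reachable sets of the linearized systems contain a fixed ball centered at $b$. We show that both the estimate and the existence of a local minimizer can fail under this condition. The theorem proved in [4], which concerns a free final state, is not affected.

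First-order estimates with endpoint constraints are known under stronger assumptions. Malanowski, Büskens, and Maurer [9] require, roughly, controllability by variations that keep the active constraints active. In abstract optimization, Lipschitz estimates for solutions and multipliers follow from second-order conditions and a strict Mangasarian–Fromovitz condition; see the survey [8].

The reachability condition of [4] is a form of Robinson's constraint qualification, which is weaker. Robinson [10] observed that solutions may then fail to be Lipschitz continuous in a parameter, and the general estimates have exponent $1/2$; see Alt [1] and Bonnans and Shapiro [2, Ch. 4]. An $L^2$ estimate can be converted into an $L^\infty$ estimate by using Lipschitz continuity in time, as Dontchev and Hager [6] did for state constraints. We use both ideas, which together give the order $1/3$. The summability estimate and the lower bounds appear to be new. In the lower bounds the only perturbation is the one generated by the Euler scheme, the multiplier is unique, and the bounds hold on every sufficiently fine uniform grid.

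Two other negative results are related to ours. Wachsmuth [11] showed that a second-order sufficient condition in infinite dimensions does not ensure that perturbed problems have local minimizers. Bourdin and Trélat [3] showed that an interior point of a reachable set may be unreachable by sampled controls. In our examples the discrete problems are solvable, and in the last one it is the continuous problem that has no local minimizer.

The results are stated in §2. The upper estimate is proved in §3 with the help of an abstract lemma on sequences. Section 4 contains the lower bounds, and §5 the example without local minimizers.

## 2. The error estimate and its sharpness

The problem under study is

$$\text{minimize } J(u)=\int_0^1 g(x(t),u(t))\,dt \tag{1}$$

subject to

$$\dot x=f(x,u),\quad x(0)=a,\quad x(1)=b,\qquad u\in L^\infty,\quad u(t)\in U\ \text{a.e.}$$

Here $x(t)\in\mathbb R^n$, the set $U\subset\mathbb R^m$ is closed and convex, and $f,g$ are of class $C^2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, and $c$ for positive constants independent of $N$. Local minimizers are understood with respect to the $L^\infty$ norm of the control.

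Let $H=g+\lambda^\top f$, and let $N(U;u)$ be the normal cone to $U$ at $u$. An *adjoint variable* for a feasible pair $(x,u)$ is a function $\lambda\in W^{1,\infty}$ such that

$$\dot\lambda=-\nabla_xH(x,u,\lambda),\qquad -\nabla_uH(x,u,\lambda)\in N(U;u)\quad\text{a.e.} \tag{2}$$

Put $h=1/N$ and $t_i=ih$. As in [4], we consider vectors satisfying, for $i=0,\dots,N-1$,

$$x_{i+1}=x_i+hf(x_i,u_i)+h\xi_i,\qquad x_0=a,\quad x_N=b+\sigma, \tag{3}$$

$$\lambda_i=\lambda_{i+1}+h\nabla_xH(x_i,u_i,\lambda_{i+1})+h\zeta_i, \tag{4}$$

$$-\nabla_uH(x_i,u_i,\lambda_{i+1})+\kappa_i\in N(U;u_i),\qquad u_i\in U. \tag{5}$$

Let $\varepsilon_N$ be the largest of the norms of the residuals $\xi_i,\zeta_i,\kappa_i,\sigma$. The solution is called *exact* if $\varepsilon_N=0$. The functions $x^N,\lambda^N$ are the piecewise linear interpolants, and $u^N=u_i$ on $[t_i,t_{i+1})$. Let $A_N,B_N,Q_N,S_N,R_N$ be the derivatives $\nabla_xf,\nabla_uf,\nabla^2_{xx}H,\nabla^2_{xu}H,\nabla^2_{uu}H$ along $(x^N,u^N,\lambda^N)$.

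The following conditions refer to all large $N$, with constants independent of $N$.

**(A1)** The functions $x^N,u^N,\lambda^N$ are uniformly bounded.

**(A2)** There is $\alpha>0$ such that
$$\int_0^1\big(y^\top Q_Ny+2y^\top S_Nw+w^\top R_Nw\big)\,dt\ge\alpha\|w\|_2^2$$
whenever $w\in L^2$, $w(t)\in U-U$, $\dot y=A_Ny+B_Nw$, and $y(0)=0$.

**(A3)** A fixed ball centered at $b$ is reachable at time $1$ by the system
$$\dot x=\dot x^N+A_N(x-x^N)+B_N(u-u^N),\qquad x(0)=a,\quad u(t)\in U.$$

**(A4)** There is $\ell>0$ such that $|u_i-u_j|\le\ell(|t_i-t_j|+\varepsilon_N)$ for all $i,j$.

The assertion in [4, §4] is that (A1)–(A3), with $\varepsilon_N$ small, give for each large $N$ a local minimizer and an adjoint variable with

$$\|x^N-x^{*N}\|_{W^{1,\infty}}+\|\lambda^N-\lambda^{*N}\|_{W^{1,\infty}}+\|u^N-u^{*N}\|_\infty\le c(h+\varepsilon_N). \tag{6}$$

Condition (A4) follows from (A1) if $\varepsilon_N\le1$, $f$ is affine in $u$, and $\nabla^2_{uu}g$ is positive definite everywhere. Indeed, adding the variational inequalities (5) for two indices then gives
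$$|u_i-u_j|\le c(|x_i-x_j|+|\lambda_{i+1}-\lambda_{j+1}|+\varepsilon_N).$$

**THEOREM 1.** *Let $\varepsilon_N\to0$ and let (A1), (A2), and (A4) hold. Then there is a finite set of Lipschitz continuous strict local minimizers of (1) with the following property. For each large $N$ one can choose a member $u^{*N}$, with state $x^{*N}$ and an adjoint variable $\lambda^{*N}$, so that $\|\lambda^N-\lambda^{*N}\|_{W^{1,\infty}}\to0$ and*

$$E_N:=\|u^N-u^{*N}\|_2^2+\|u^N-u^{*N}\|_\infty^3+\|x^N-x^{*N}\|_{W^{1,\infty}}^3=o(h+\varepsilon_N). \tag{7}$$

*If, in addition, $\sum_N\sup_{M\ge N}\varepsilon_M<\infty$, in particular if the solutions are exact, then*

$$\sum_N\ \sup_{M\ge N}E_M<\infty. \tag{8}$$

For the lower bounds we use minimum-energy problems with constant coefficients:

$$\text{minimize }\tfrac12\int_0^1|u|^2dt,\qquad \dot x=Ax+Bu,\quad x(0)=a,\quad x(1)=b,\quad u(t)\in\bar u+K. \tag{9}$$

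Here $K$ is a closed convex cone and $b$ is the final state produced by the constant control $\bar u$. We call such a problem *regular* if:

- $\bar u$ is its only local minimizer and has exactly one adjoint variable $\lambda^*$;
- every point of $\mathbb R^n$ is reachable at time $1$;
- exact solutions of (3)–(5) exist for all large $N$, and every sequence of them satisfies (A1)–(A4).

**THEOREM 2.** *Let $e_N$ and $\omega_N$ be nonincreasing positive sequences with $\sum e_N^3<\infty$ and $\omega_N\to0$. There is a closed convex cone $K\subset\mathbb R^3$ such that problem (9) with*

$$\dot x_1=x_2+u_1,\quad \dot x_2=u_2,\quad a=(0,0),\quad b=(\tfrac12,1),\quad \bar u=(0,1,1)$$

*is regular, and its exact discrete solutions satisfy, for all large $N$,*

$$\|u^N-\bar u\|_p\ge e_N^{1+1/p}\quad(1\le p\le\infty),\qquad |\lambda^N(1)-\lambda^*(1)|\ge\omega_N.$$

Thus the adjoint variables admit no rate at all. For the controls, the two theorems give the following criterion.

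**COROLLARY 1.** *Let $2\le p\le\infty$ and $q=3p/(p+1)$, with $q=3$ for $p=\infty$. For a nonincreasing positive sequence $e_N$ the following are equivalent.*

*(i) Some problem (1) has exact discrete solutions satisfying (A1)–(A4) such that the $L^p$ distance from $u^N$ to the set of local minimizers is at least $e_N$ for all large $N$.*

*(ii) $\sum e_N^q<\infty$.*

*Proof.* The inequality $\|w\|_p\le\|w\|_2^{2/p}\|w\|_\infty^{1-2/p}$ gives $\|u^N-u^{*N}\|_p^q\le E_N$, so (i) implies (ii) by (8). For the converse, apply Theorem 2 to the sequence $e_N^{q/3}$. ∎

For example, under (A1)–(A4) the $L^\infty$ error of exact discrete solutions can exceed $(h/\log^2h)^{1/3}$ on all fine grids, but it cannot exceed $(h/|\log h|)^{1/3}$ on all fine grids.

The cone in Theorem 2 is adapted to the given sequences. The exponent $1/3$, however, cannot be improved even for simple bounds on the controls.

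**THEOREM 3.** *For every integer $k\ge4$ there is a regular problem (9) with $n=k+1$, $m=2k+2$, $A$ nilpotent, and $K=\mathbb R^m_+$ whose exact discrete solutions satisfy, for all large $N$,*

$$c^{-1}h^{k/(3k-2)}\le\|u^N-\bar u\|_\infty\le c\,h^{k/(3k-2)}.$$

Condition (A4) is not needed in [4] for a free final state. It cannot be omitted from Theorem 1, even if (A3) is added.

**THEOREM 4.** *There is a feasible problem (1), with polynomial $f,g$, $n=2$, and $U=\mathbb R\times\mathbb R_+^2$, that has no local minimizer, although (3)–(5) has exact solutions for all $N\ge2$ satisfying (A1)–(A3). These solutions are global minimizers of the discretized problems.*

## 3. Proof of Theorem 1

The summability in (8) comes from the following abstract lemma. In its application, $\beta_N$ is proportional to the component of the terminal multiplier along the leading error term of the Euler scheme.

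**LEMMA 1.** *Let $\mathcal N$ be a set of positive integers. For $N\in\mathcal N$ let $w_N$ be elements of a normed space and $\beta_N$ real numbers, with $N\|w_N\|^2$ and $\beta_N$ bounded. Let $(\theta_N)_{N\ge1}$ be nonnegative, nonincreasing, and summable. Suppose that*

$$\|w_N-w_M\|^2\le\Big(\frac1N-\frac1M\Big)(\beta_M-\beta_N)+\theta_N\qquad(N,M\in\mathcal N,\ M\ge2N). \tag{10}$$

*Then $\sum_N\sup\{\|w_M\|^2: M\in\mathcal N,\ M\ge N\}<\infty$, where $\sup\emptyset=0$.*

*Proof.* Put $s_N=N\|w_N\|^2$. For $M\ge2N$ we have $1/(2N)\le1/N-1/M\le1/N$. Dividing (10) by $1/N-1/M$ gives
$$N\|w_N-w_M\|^2\le\beta_M-\beta_N+2N\theta_N.$$
Since $\|w_N\|^2\le3\|w_N-w_M\|^2+\frac32\|w_M\|^2$, it follows that
$$s_N\le3(\beta_M-\beta_N)+6N\theta_N+\tfrac34s_M.$$

Let $N_1,\dots,N_k\in\mathcal N$ satisfy $N_{j+1}\ge2N_j$. Monotonicity of $\theta$ gives $\sum_jN_j\theta_{N_j}\le2\sum_N\theta_N$. Summing the last display over consecutive pairs, we obtain
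$$\tfrac14\sum_{j=1}^ks_{N_j}\le\sup_Ns_N+6\sup_N|\beta_N|+12\sum_N\theta_N.$$

Let $m_j$ be the supremum of $\|w_N\|^2$ over $N\in\mathcal N\cap[2^j,2^{j+1})$. Applying this bound to maximizing indices, separately for even and odd $j$, shows that $\sum2^jm_j<\infty$. The series in the lemma is at most $\sum_j2^j\sum_{k\ge j}m_k\le2\sum_k2^km_k$. ∎

For a control $u$ whose trajectory $x[u]$ from $a$ exists on $[0,1]$, put
$$F(u)=x[u](1)-b,\qquad \mathcal L(u,\nu)=J(u)+\nu^\top F(u).$$
Let $\lambda[u,\nu]$ solve the differential equation in (2) with $\lambda(1)=\nu$. The function $\mathcal L(\cdot,\nu)$ is of class $C^2$ on an open subset of $L^\infty$. Its derivative is represented by $\nabla_uH(x[u],u,\lambda[u,\nu])$, and its second derivative is the quadratic form in (A2) with the matrices evaluated along this triple. By the Gronwall lemma, if the five matrices remain bounded and change by at most $\theta$ in $L^\infty$, the form changes by at most $c\theta\|w\|_2^2$.

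Let $c_0-1$ be a bound in (A1). Call $(u,\nu)$ *$\eta$-stationary* if $u$ takes values in $U$, the numbers $\|u\|_\infty$, $\|x[u]\|_\infty$, $|\nu|$ are at most $c_0$, $|F(u)|\le\eta$, and
$$\mathcal L'(u,\nu)w\ge-\eta\|w\|_2,\qquad \mathcal L''(u,\nu)(w,w)\ge\tfrac\alpha2\|w\|_2^2$$
for every $w\in L^\infty$ such that $u+w$ takes values in $U$.

**LEMMA 2.** *If $(u,\nu)$ is $0$-stationary, then $u$ is a strict local minimizer of (1) with adjoint variable $\lambda[u,\nu]$. Moreover, there is $\rho>0$ such that any two $\eta$-stationary pairs with $\|u-u'\|_\infty\le\rho$ satisfy*

$$\tfrac\alpha8\|u-u'\|_2^2\le(\nu-\nu')^\top\big(F(u')-F(u)\big)+8\eta^2/\alpha. \tag{11}$$

*Proof.* Let $(u,\nu)$ be $\eta$-stationary and let $u'=u+w$ take values in $U$. By the Gronwall lemma and uniform continuity on compact sets, there is $\rho>0$, depending only on $f,g,c_0,\alpha$, such that $\|w\|_\infty\le\rho$ implies
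$$\mathcal L''(u+sw,\nu)(w,w)\ge\tfrac\alpha4\|w\|_2^2\qquad(0\le s\le1).$$
Taylor's formula gives
$$\mathcal L(u',\nu)-\mathcal L(u,\nu)\ge-\eta\|w\|_2+\tfrac\alpha8\|w\|_2^2\ge\tfrac\alpha{16}\|w\|_2^2-4\eta^2/\alpha.$$
For $\eta=0$ and $F(u')=0$ this proves strict local minimality, and the inequality for $\mathcal L'$ gives (2). Adding to the last display the same inequality with the two pairs interchanged gives (11). ∎

*Proof of Theorem 1.* Put $\eta_N=h+\varepsilon_N$ and $\nu^N=\lambda^N(1)$. Since $u^N$ is constant on each grid interval, the discrete Gronwall lemma applied to (3) and (4) gives

$$\|x[u^N]-x^N\|_{W^{1,\infty}}+\|\lambda[u^N,\nu^N]-\lambda^N\|_{W^{1,\infty}}\le c\eta_N \tag{12}$$

for large $N$. Together with (3), (5), and (A2), this shows that $(u^N,\nu^N)$ is $c\eta_N$-stationary.

By (A4), $|u^N(t)-u^N(s)|\le\ell(|t-s|+\eta_N)$. The averages of $u^N$ over windows of length $\eta_N$ are therefore equi-Lipschitz and within $c\eta_N$ of $u^N$. By the Arzelà–Ascoli theorem, the sequence $(u^N,\nu^N)$ is relatively compact in $L^\infty\times\mathbb R^n$.

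Its cluster points form a compact set $\Omega$ of $0$-stationary pairs whose controls have Lipschitz constant $\ell$. By (11) with $\eta=0$, distinct controls occurring in $\Omega$ are more than $\rho$ apart, so there are finitely many of them. Let $(u^{*N},\nu^{*N})$ be a point of $\Omega$ nearest to $(u^N,\nu^N)$, and put $\lambda^{*N}=\lambda[u^{*N},\nu^{*N}]$. The distance between the two pairs tends to zero, so (12) gives the convergence of the adjoint variables.

For $w_N=u^N-u^{*N}$, inequality (11) yields

$$\|w_N\|_2^2\le c\eta_N\big(|\nu^N-\nu^{*N}|+\eta_N\big)=o(\eta_N). \tag{13}$$

We also have $|w_N(t)-w_N(s)|\le2\ell(|t-s|+\eta_N)$. If $N$ is large and $\|w_N\|_\infty\ge8\ell\eta_N$, then $|w_N|\ge\frac12\|w_N\|_\infty$ on an interval of length $\|w_N\|_\infty/(8\ell)$. Hence, in all cases, $\|w_N\|_\infty^3\le c(\|w_N\|_2^2+\eta_N^3)$. By (12), the error of the state in $W^{1,\infty}$ is at most $c(\|w_N\|_\infty+\eta_N)$. Therefore

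$$E_N\le c\big(\|w_N\|_2^2+\eta_N^3\big), \tag{14}$$

and (7) follows.

To prove (8) we use the classical expansion of the global error of the Euler scheme; cf. [7, §II.8]. Let $y[u]$ solve
$$\dot y=\nabla_xf(x[u],u)\big(y+\tfrac12f(x[u],u)\big),\qquad y(0)=0.$$
On each grid interval $x[u^N]$ is of class $C^3$ and $y[u^N]$ is of class $C^2$, with uniform bounds. Taylor's formula shows that $Z_i=x[u^N](t_i)-hy[u^N](t_i)$ satisfies
$$Z_{i+1}=Z_i+hf(Z_i,u_i)+O(h^3),\qquad Z_0=a.$$
Comparison with (3) gives

$$F(u^N)=h\,y[u^N](1)+O(h^2+\varepsilon_N). \tag{15}$$

Fix one of the finitely many controls $u^*$ occurring in $\Omega$. Let $\mathcal N$ consist of the large $N$ with $u^{*N}=u^*$, and put
$$d=y[u^*](1),\qquad \theta_N=N^{-3/2}+\sup_{M\ge N}\varepsilon_M.$$
Since $f$ and $\nabla_xf$ are locally Lipschitz, $|y[u^N](1)-d|\le c\|w_N\|_2\le c\eta_N^{1/2}$ for $N\in\mathcal N$. Thus (15) becomes $F(u^N)=d/N+O(\theta_N)$.

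For $N,M\in\mathcal N$ with $M\ge2N$, we apply (11) to the two *discrete* solutions and obtain
$$\tfrac\alpha8\|w_N-w_M\|_2^2\le\Big(\frac1N-\frac1M\Big)\big(d^\top\nu^M-d^\top\nu^N\big)+c\theta_N.$$
The sequence $\theta_N$ is nonincreasing and summable, hence $O(1/N)$. So $N\|w_N\|_2^2$ is bounded by (13). Lemma 1 now applies with $\beta_N=8d^\top\nu^N/\alpha$ and a multiple of $\theta_N$. Adding over the choices of $u^*$ and using (14) proves (8). ∎

## 4. Proofs of Theorems 2 and 3

Let $P_K$ be the projection onto $K$ and $K^\circ$ the polar cone. We use Moreau's decomposition: every vector $y$ is the sum of the orthogonal vectors $P_Ky$ and $P_{K^\circ}y$. In particular, $|P_Ky|=\operatorname{dist}(y,K^\circ)$.

For problem (9), put $z=-\lambda$ and $v=u-\bar u$. The adjoint equation is $\dot z=-A^\top z$, and (4), (5) with zero residuals become

$$z_i=(I+hA^\top)z_{i+1},\qquad v_i=P_K(B^\top z_{i+1}-\bar u). \tag{16}$$

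**LEMMA 3.** *Suppose that*

*(B1) the only solution of $\dot z=-A^\top z$ with $B^\top z(t)\in K^\circ$ on $[0,1]$ is $z=0$;*

*(B2) some solution $z^*$ satisfies $B^\top z^*(t)-\bar u\in K^\circ$ on $[0,1]$.*

*Then (9) has all the properties of a regular problem except possibly uniqueness of the adjoint variable. For exact discrete solutions put $v=u^N-\bar u$ and $\mu=\|v\|_\infty+h$. Then $\mu\to0$, and every fixed solution $z$ of the adjoint equation satisfies*

$$\int_0^1z^\top Bv\,dt=\tfrac h2\,z(0)^\top A(Aa+B\bar u)+O(h\mu). \tag{17}$$

*If $z^*$ in (B2) is unique, then (9) is regular and $-\lambda^N\to z^*$ uniformly.*

*Proof.* The adjoint variables for $\bar u$ are exactly the functions $-z^*$ with $z^*$ as in (B2). By strict convexity, $\bar u$ is the only local minimizer. The reachable set is $b$ plus a convex cone, and the polar of this cone is $\{0\}$ by (B1). Hence the reachable set is $\mathbb R^n$. This gives (A3), and (A2) holds with $\alpha=1$.

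Let $\bar x_N$ be the final point of the Euler trajectory for $\bar u$. Define $z_i,v_i$ by (16) with $z_N=\nu$, and put
$$\Phi_N(\nu)=\frac h2\sum_{i=0}^{N-1}|v_i|^2+\nu^\top(\bar x_N-b).$$
This function is convex and differentiable. Its gradient is $x_N-b$, where $x_i$ is the Euler trajectory for the controls $\bar u+v_i$. Exact solutions of (3)–(5) therefore correspond to minimizers of $\Phi_N$.

Uniformly for $|\nu|=1$,
$$h\sum_i|P_KB^\top z_{i+1}|^2\to\int_0^1\big|P_KB^\top e^{A^\top(1-t)}\nu\big|^2dt,$$
and the limit has a positive minimum by (B1). Since $P_K$ is positively homogeneous and nonexpansive, $\Phi_N(\nu)\ge c^{-1}|\nu|^2-c$ for large $N$. Also $\Phi_N(0)\le|\bar u|^2/2$. Thus minimizers exist and are uniformly bounded. Now (16) gives (A1) and (A4), and the convergence assertions follow from Theorem 1.

Finally, $F(u^N)=\int_0^1e^{A(1-t)}Bv\,dt$ and
$$y[u^N](1)=\tfrac12e^AA(Aa+B\bar u)+O(\|v\|_\infty).$$
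Multiplying (15) by $z(1)^\top$ gives (17). ∎

The lemma already yields a counterexample to (6) with one control. Take
$$\dot x_1=2\pi x_2,\quad\dot x_2=-2\pi x_1+u,\quad x(0)=x(1)=0,\quad u\ge1.$$
Here $B^\top z$ is a sinusoid of period $1$, so (B1) holds, and (B2) holds with $z^*=0$. By (16),
$$v(t)=\max\{0,\ r\cos(2\pi t-\vartheta)-1+O(h)\}$$
for some $\vartheta$ and some $r$ with $0\le r\le1+c\mu$. Hence $v$ vanishes outside a set of measure $c\mu^{1/2}$. Since $AB\ne0$, (17) gives $h\le c\mu^{3/2}$. The error is therefore at least $c^{-1}h^{2/3}$.

*Proof of Theorem 2.* We choose $K$ so that (B2) requires a segment to fit inside a planar convex set. It will fit in exactly one position, and almost fit in nearby positions.

Put $\bar e_k=30(72e_k+2/k)$, and for $y\ge0$ define
$$\psi(y)=y+\sum_{k\ge1}\bar e_k^{\,2}\min\{y,\bar e_k\}+\sum_{k\ge1}(\omega_k-\omega_{k+1})\min\{ky,1\}.$$
Both series converge uniformly. Thus $\psi$ is continuous and concave, $\psi(0)=0$, and $\psi(y)-y$ is nondecreasing. Writing $\psi'$ for the left derivative, we have

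$$\psi'(y)\ge Ny^2\quad(0<y\le\bar e_N),\qquad \psi(1/N)\ge\omega_N. \tag{18}$$

The first inequality uses the terms $k\le N$ of the first series, and the second uses the terms $k\ge N$ of the second.

The function $\varphi(s)=\psi^{-1}(|s|)$ is convex, has Lipschitz constant $1$, and vanishes only at $0$. Define
$$C=\{(s,y):\ |s-1|\le\tfrac12,\ \ 0\le y\le s-\varphi(s-1)\},$$
$$K=\{v\in\mathbb R^3:\ v^\top((z,0)-\bar u)\le0\ \text{ for all }z\in C\}.$$
The vectors $(z,0)-\bar u$, $z\in C$, form a compact convex set with third coordinate $-1$. The cone they generate is closed and hence equals $K^\circ$.

Since $B^\top z=(z,0)$, condition (B1) holds, and (B2) means that $z^*(t)\in C$ for all $t$. The solutions of the adjoint equation are $z(t)=(s,\,r+s(1-t))$. Such a function stays in $C$ if and only if $|s-1|\le\frac12$ and $0\le r\le-\varphi(s-1)$, that is, $(s,r)=(1,0)$. By Lemma 3 the problem is regular.

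We next describe the projection. Let $v=P_K((z,0)-\bar u)$ and $0<|v|<1$. Moreau's decomposition gives
$$(z,0)-\bar u=v+\gamma\big((\hat z,0)-\bar u\big),\qquad \hat z\in C,\quad\gamma\ge0,$$
with orthogonal summands. The third coordinate shows that $\gamma=1+v_3>0$. Hence
$$(z-\hat z,0)=v+v_3\big((\hat z,0)-\bar u\big).$$
Since $|(\hat z,0)-\bar u|\le3$, we obtain
$$|v|\le\operatorname{dist}(z,C)\le|z-\hat z|\le4|v|.$$
Orthogonality and the inclusion $v\in K$ show that $(v_1,v_2)$ is a nonzero normal to $C$ at $\hat z$.

For $z=(s,y)$ with $|s-1|\le\frac12$, the vertical distance to $C$ is
$$\chi(z)=\max\{0,\,-y,\,y-s+\varphi(s-1)\}.$$
This function vanishes on $C$ and has Lipschitz constant at most $3$. Therefore

$$|v|\le\chi(z)\le12|v|. \tag{19}$$

These inequalities also hold when $v=0$.

Now consider an exact discrete solution with $N$ large. We have $z_i=(s,\,r+s(1-t_i))$, where $(s,r)\to(1,0)$ and $\delta:=\max_i|v_i|\to0$. Put
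$$\Delta=\varphi(s-1),\qquad \chi_-=-r,\qquad \chi_+=r+\Delta-sh.$$
Then

$$\chi(z_{i+1})=\max\{0,\ \chi_--s(1-t_{i+1}),\ \chi_+-st_i\}, \tag{20}$$

and (19) gives $\chi_\pm\le12\delta$.

If $v_i\ne0$, let $\hat z_i=(\hat s_i,\hat y_i)$ be the point of $C$ associated above with $z_{i+1}$. For large $N$ we have $|\hat s_i-1|<\frac14$, and in this range the lower and upper boundaries of $C$ are vertically at least $\frac12$ apart. Since $z_{i+1}\notin C$ and $|z_{i+1}-\hat z_i|\le4\delta$, the indices with $v_i\ne0$ split into two sets:

- For $i\in I_-$, the point $\hat z_i$ is on the lower boundary, $s(1-t_{i+1})<\chi_-$, and $(v_{i,1},v_{i,2})=m_i(0,-1)$.
- For $i\in I_+$, the point $\hat z_i$ is on the upper boundary, $st_i<\chi_+$, and $(v_{i,1},v_{i,2})=m_i(\pi_i-1,1)$ with $\pi_i\in\partial\varphi(\hat s_i-1)$.

In both cases $0<m_i\le\delta$.

The Euler trajectory for $\bar u$ ends at $(\frac{1-h}2,1)$. The condition $x_N=b$ therefore reads
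$$\sum_iv_{i,2}=0,\qquad \sum_i\big(v_{i,1}+(1-t_{i+1})v_{i,2}\big)=\tfrac12.$$
The second equation gives

$$\tfrac12=\sum_{I_+}m_i(\pi_i-t_{i+1})-\sum_{I_-}m_i(1-t_{i+1})\le\sum_{I_+}m_i\pi_i. \tag{21}$$

Thus $I_+$ is nonempty, and by the first equation so is $I_-$. Hence $\chi_\pm>0$. Since $\chi_-+\chi_+=\Delta-sh$, (19) and (20) imply

$$\delta\le\max\{\chi_-,\chi_+\}\le\Delta\le24\delta+2h. \tag{22}$$

Put $Y=30(\delta+h)$. For $i\in I_+$ we have $\varphi(\hat s_i-1)\le\Delta+4\delta<Y$, so convexity gives $\pi_i\le1/\psi'(Y)$. Also $t_i<24\delta$ for these indices, so $I_+$ has at most $24N\delta+1$ elements. By (21),
$$\psi'(Y)\le2N\delta(24\delta+h)<NY^2.$$
In view of (18), this forces $Y>\bar e_N$, that is,
$$\delta>72e_N+h.$$

By (19), (20), and (22), we have $|u^N-\bar u|\ge\delta/24$ on one of the intervals $[0,\delta/3]$ and $[1-\delta/3,1]$. Consequently
$$\|u^N-\bar u\|_p\ge\delta^{1+1/p}/72\ge e_N^{1+1/p}.$$
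Finally, $\Delta\ge\delta>h$, so
$$|\lambda^N(1)-\lambda^*(1)|\ge|s-1|=\psi(\Delta)\ge\psi(1/N)\ge\omega_N.\qquad∎$$

*Proof of Theorem 3.* Let $\Pi$ be the space of polynomials of degree at most $k$, with any norm, and let $D=d/dt$. Choose the nilpotent matrix $A$ for which the solutions of $\dot z=-A^\top z$ are
$$z_P=(P,DP,\dots,D^kP),\qquad P\in\Pi.$$
Every operator $\Lambda=\sum_j\gamma_jD^j$ on $\Pi$ defines a column $\gamma$ with $\gamma^\top z_P=\Lambda P$. Translations are operators of this form, by Taylor's formula. Put
$$P^*(t)=-t^k,\qquad V(t)=t^{k-2},$$
$$T_j=2D^{k-1}+D^j\quad(0\le j\le k,\ j\ne k-2),\qquad T_{k-2}=2D^{k-1}-D^{k-2}.$$

The columns of $B$ correspond to the following operators $\Lambda_0,\dots,\Lambda_{2k+1}$, each with a base point $\tau_l$:

- the identity $\Lambda_0$, with base point $0$;
- the $k+1$ operators $T_j$, with base point $0$;
- the $k$ operators $P\mapsto-(T_jP)(\cdot-1)$, $j\ne k-2$, with base point $1$.

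Set $\bar u_l=(\Lambda_lP^*)(\tau_l)$. Since $k\ge4$, the vector $(A^\top)^2z_V(0)=z_{V''}(0)$ is nonzero. We can therefore choose $a$ so that
$$\tfrac12z_V(0)^\top A(Aa+B\bar u)=1.$$

We need three properties of this construction.

(a) On $[-1,1]$ we have $(T_jP^*)'=-2\,k!\pm D^{j+1}P^*\le-k!$. Hence, for $l\ge1$, the function $\Lambda_lP^*$ decreases at rate at least $k!$ as $t\in[0,1]$ moves away from $\tau_l$.

(b) $(\Lambda_lV)(\tau_l)\le0$ for $l\ge1$. Indeed, this value is $-(k-2)!$ for $T_{k-2}$ and zero otherwise.

(c) If $Q\in\Pi$, $\eta\ge0$, and $(\Lambda_lQ)(\tau_l)\le\eta$ for all $l\ge1$, then $\|Q-rV\|\le c\eta$ for some $r\ge0$. Indeed, $|(T_jQ)(0)|\le\eta$ for $j\ne k-2$. Taking first $j=k-1$, we get $|D^jQ(0)|\le2\eta$ for all these $j$. The inequality for $T_{k-2}$ then gives $D^{k-2}Q(0)\ge-2\eta$.

If $\Lambda_lQ\le0$ on $[0,1]$ for all $l$, then (c) gives $Q=rV$ with $r\ge0$, and the inequality for $l=0$ gives $Q=0$. This is (B1). By (a), $z_{P^*}$ satisfies (B2). If $z_P$ also does, then (c) gives $P=rt^{k-2}-t^k$ with $r\ge0$, and $P\le0$ forces $r=0$. Thus the problem is regular.

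For an exact discrete solution, define $P\in\Pi$ by $z_P(1)=z_N$. Then $P\to P^*$, and (16) gives, uniformly in $t$,

$$v_l(t)=\max\{0,\ (\Lambda_lP)(t)-\bar u_l+O(h)\}, \tag{23}$$

where $v_l$ now denotes a component of $v=u^N-\bar u$. Hence $\Lambda_lP-\bar u_l\le c\mu$ on $[0,1]$. By (c),
$$P=P^*+rV+O(\mu),\qquad r\ge0,\quad r\to0.$$
Evaluating the inequality $P\le c\mu$ at $t=(r/2)^{1/2}$ gives $r\le c\mu^{2/k}$. It follows from (23) that $v_0(t)=0$ for $t>c\mu^{1/k}$.

For $l\ge1$, property (a), the convergence $P\to P^*$, and (23) show that $v_l(t)=0$ for $|t-\tau_l|>c\mu$. Using (b), we obtain
$$\int_0^1v_l\,dt\le c\mu^2,\qquad \int_0^1(\Lambda_lV)v_l\,dt\le c\mu^3\qquad(l\ge1).$$

Apply (17) to $z_Q$ with $Q\equiv1$. This gives $\int_0^1v_0\,dt\le c(\mu^2+h)$. Applying it next to $z_V$ gives
$$h\le c\mu^{(k-2)/k}(\mu^2+h)+c\mu^3+ch\mu.$$
Since $\mu\to0$, we conclude that $h\le c\mu^{3-2/k}$.

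In the other direction, $\|P-P^*\|\le c\mu^{2/k}$, so (13) and (14) give $\mu^3\le ch\mu^{2/k}$. Thus $\mu$ has exact order $h^{k/(3k-2)}$. The exponent is less than $1$, so $\|v\|_\infty=\mu-h$ has the same order. ∎

## 5. An example without local minimizers

*Proof of Theorem 4.* Let $W(s)=(s^2-1)^2(s-2)^2$, and consider the problem
$$\text{minimize }\int_0^1\Big(W(u_1)+u_2+\tfrac12u_2^2+u_3+\tfrac12u_3^2\Big)dt$$
subject to
$$\dot x_1=u_1,\qquad \dot x_2=x_1^2(1+u_1)+u_2-u_3-u_3^2,$$
$$x(0)=x(1)=0,\qquad u_2\ge0,\quad u_3\ge0.$$
The control $u=0$ is feasible.

For $N\ge2$, let the first component of the discrete control be a concatenation of the blocks $(1,-1)$ and $(2,-1,-1)$. Let the other two components and all $\lambda_i$ be zero. The first state component returns to zero after each block. At every step either this component is zero or the first control equals $-1$, so the second state component stays zero. The discrete cost is zero and hence globally minimal.

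Since $\nabla_xH=0$ and $\nabla_uH=(0,1,1)$, we have an exact solution of (3)–(5), and (A1) holds. Moreover, $Q_N=0$, $S_N=0$, and $R_N=\operatorname{diag}(W''(u_1^N),1,1)$ with $W''(u_1^N)\ge8$. This gives (A2). The matrix
$$B_N=\begin{pmatrix}1&0&0\\ (x_1^N)^2&1&-1\end{pmatrix}$$
maps $U-u^N(t)=U$ onto $\mathbb R^2$. The linearized system can therefore follow any Lipschitz path starting at $0$, and (A3) holds.

Suppose that $u$ is a local minimizer of the continuous problem. In the variable $w=u_3+u_3^2\ge0$ the dynamics are affine, and the cost of the third control is the strictly concave function
$$\tfrac12w+\tfrac14\big(\sqrt{1+4w}-1\big).$$
If $w$ is not zero a.e., choose a nonzero bounded function $\phi$ with zero integral, supported where $w$ is bounded away from zero. For small $s$, both $w+s\phi$ and $w-s\phi$ give feasible controls, and one of them has smaller cost. Hence $u_3=0$.

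Since $\int_0^1x_1^2u_1\,dt=0$, the terminal condition now gives $\int_0^1(x_1^2+u_2)\,dt=0$. Thus $u=0$, with cost $W(0)=4$.

Take instead $u_1=s\cos2\pi t$, $u_2=0$, and the constant $u_3\ge0$ with $u_3+u_3^2=s^2/(8\pi^2)$. This control is feasible and tends uniformly to zero as $s\to0$. Since $W(s)=4-4s-7s^2+O(|s|^3)$, its cost is at most
$$4-\tfrac72s^2+\frac{s^2}{8\pi^2}+O(|s|^3)<4$$
for small $s\ne0$. This is a contradiction. ∎

In this example (6) fails even if local minimizers are replaced by feasible solutions of (2). Such a solution either has $u=0$, at $L^\infty$ distance at least $1$ from $u^N$, or has $u_3>0$ on a set of positive measure. On that set $\lambda_2=(1+u_3)/(1+2u_3)>\frac12$, whereas $\lambda^N=0$.

The proof of (8) uses uniform grids, because the vector $d$ must be the same for all the grids being compared. We have not determined the corresponding criterion for general sequences of partitions. The number of controls in Theorem 3 grows as the order approaches $1/3$. We do not know whether the same orders occur in problem (9) with simple bounds and a fixed number of controls.
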